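# A Sharp Null Space Threshold for Nonconvex Iterative Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The IRLS-$p$ algorithms ($0\le p\le1$) seek a low-rank solution of a linear system through a sequence of weighted least squares problems. For $p=1$, they recover every matrix of rank $r$ under the null space property of order $r$ with any constant $\tau<1$. For the nonconvex members $p<1$, the known convergence guarantees under this property require a starting point near the solution.

We prove a global guarantee for the whole family and show that its condition is sharp. For $n\times n$ matrices, IRLS-$p$ with slow geometric smoothing converges linearly to every matrix of rank $r$ when $\tau\le c\,(r/n)^{(1-p)/(3-2p)}$. For $r>\log_2 n$, there are instances just above this threshold on which every smoothing schedule fails. The two bounds differ by a constant for fixed $p>0$, by the cube root of a logarithm for $p=0$, and by a factor tending to one as $p\to1$. Adding a second smoothing scale to the weights restores the full range $\tau<1$ for every $p$.

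**Keywords:** Matrix Rank Minimization, Iterative Reweighted Least Squares, Null Space Property, Global Convergence

## 1. Introduction

Many estimation tasks ask for a matrix $X_0\in\mathbb R^{m\times n}$ of low or approximately low rank, given measurements $b=\mathcal A(X_0)$ from a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$. They lead to the problem

$$\text{minimize } \operatorname{rank}(X)\quad\text{subject to } \mathcal A(X)=b .$$

Mohan and Fazel (2012) replace the rank by $\operatorname{Tr}(X^TX+\gamma I)^{p/2}$ with $0<p\le1$, or by $\log\det(X^TX+\gamma I)$ when $p=0$, and minimize this function by reweighted least squares. Their experiments favor $p=0$, while their recovery theorem covers only $p=1$. This raises a question: *how much of the guarantee for $p=1$ survives when the objective is no longer convex?*

### 1.1 The IRLS-$p$ algorithm

A *schedule* is a sequence $\gamma^1\ge\gamma^2\ge\dots>0$. Starting from $W^0=I$, IRLS-$p$ computes

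$$X^k=\operatorname*{argmin}_X\{\operatorname{Tr}(W^{k-1}X^TX):\mathcal A(X)=b\},\qquad W^k=({X^k}^TX^k+\gamma^kI)^{p/2-1}. \tag{1}$$

**Definition 1.1** The map $\mathcal A$ has the *$\tau$-null space property ($\tau$-NSP) of order $r$* if $\sum_{i\le r}\sigma_i(Z)<\tau\sum_{i>r}\sigma_i(Z)$ for every nonzero $Z$ with $\mathcal A(Z)=0$.

Under this property with $\tau<1$, Mohan and Fazel (2012, Theorem 3.6) show that the output $\bar X$ of IRLS-1 with limiting parameter $\gamma>0$ satisfies

$$\|\bar X-X_0\|_*\le 2\,\frac{1+\tau}{1-\tau}\sum_{i=r+1}^n\big(\sigma_i^2(X_0)+\gamma\big)^{1/2}. \tag{2}$$

For $p<1$, they show that cluster points are stationary.

### 1.2 Contributions

Throughout the paper, let
$$\alpha=\frac{1-p}{3-2p}.$$

- We prove a bound of the form (2) for the iterates of IRLS-$p$, for all $0\le p\le1$, when $\tau\le c\,(r/n)^\alpha$ (Theorem 3.3 and Corollary 3.4). For matrices of rank at most $r$, this gives global linear convergence with no dependence on the condition number. For IRLS-0, the condition is $\tau\le c\,(r/n)^{1/3}$.

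- We show that the exponent $\alpha$ is optimal when $r\ge1+\log_2(n/r)$ (Theorem 4.1 and Corollary 4.2). A single instance defeats all schedules, including those chosen adaptively or with knowledge of $X_0$. Near $p=1$ the constant is also determined: if $n/r\to\infty$ and $(1-p)\log(n/r)\to\beta$, the threshold tends to $e^{-\beta}$.

- We give a variant of IRLS-$p$ with two smoothing scales that recovers all matrices of rank at most $r$, for every $p\in[0,1]$ and every $\tau<1$ (Corollary 3.4).

### 1.3 Related Work

For $p=1$, recovery under null space conditions is due to Daubechies et al. (2010) for vectors, and to Fornasier et al. (2011) and Mohan and Fazel (2012) for matrices. Kümmerle, Mayrink Verdun and Stöger (2021) obtained a global linear rate for vectors. The closest work to ours is that of Kümmerle, Masak and Stöger (2026), who prove global linear rates for matrices under the NSP for several weight operators. All of these global results concern the convex case.

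For $p<1$, local superlinear convergence is known in several settings (Daubechies et al., 2010; Kümmerle and Sigl, 2018; Kümmerle and Mayrink Verdun, 2021; Peng et al., 2022). Krämer (2021) studies the global minimizers of the log-det objective as $\gamma\to0$, and observes that slower schedules solve more instances. Global results for nonconvex IRLS exist for robust regression with Gaussian features (Peng et al., 2023) and for robust subspace recovery (Lerman et al., 2025). We know of no earlier global guarantee for (1) with $p<1$ under the NSP. Aravkin et al. (2019) give failures of IRLS-1 under the NSP, which are removed by changing the smoothing rule.

Decreasing $\gamma$ slowly is a form of graduated non-convexity (Blake and Zisserman, 1987; Chartrand and Yin, 2008). We take from Kümmerle, Mayrink Verdun and Stöger (2021) the idea of measuring progress by testing the quadratic majorizer along the error direction. In place of convexity, we use an inequality for windows of singular values (Lemma 3.2).

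Section 2 describes the smooth objective. Section 3 proves the guarantee, Section 4 proves its sharpness, and Section 5 lists open questions.

**Notation.** We assume $1\le r\le n/2$. Singular values are ordered decreasingly and padded with zeros. We write $\|Z\|$ and $\|Z\|_*$ for the spectral and nuclear norms, and $\|Z\|_{(j)}=\sum_{i\le j}\sigma_i(Z)$. The null space of $\mathcal A$ is $\mathcal N(\mathcal A)$, a best rank-$r$ approximation of $X_0$ is $X_{0,r}$, and $\epsilon_k=\sqrt{\gamma^k}$.

## 2. IRLS-$p$ and a two-scale variant

For $\nu\ge1$, let IRLS-$(p,\nu)$ be iteration (1) with the weights

$$W^k=({X^k}^TX^k+\gamma^kI)^{-1/2}({X^k}^TX^k+\nu^2\gamma^kI)^{(p-1)/2}.$$

The choice $\nu=1$ is IRLS-$p$, and other choices change only the smoothing. For $t\ge0$, define

$$w(t)=(1+t^2)^{-1/2}(1+t^2/\nu^2)^{(p-1)/2},\quad \psi(t)=tw(t),\quad g(t)=t^2w(t),\quad h(t)=\int_0^t\psi .$$

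Let $F(Y)=\sum_ih(\sigma_i(Y))$ and $G(Y)=\sum_ig(\sigma_i(Y))$. If $Y=\sum_i\sigma_iu_iv_i^T$ is a singular value decomposition and $W(Y)=w((Y^TY)^{1/2})$, then

$$\nabla F(Y)=YW(Y)=\sum_i\psi(\sigma_i)u_iv_i^T .$$

The weight $W^k$ is a positive multiple of $W(X^k/\epsilon_k)$.

We have $0\le\psi\le1$, and $w$ decreases from $w(0)=1$. Hence

$$h(t)\le t,\qquad g(t)\le \min\{t,2h(t)\},\qquad h(st)\le s^2h(t)\quad(s\ge1). \tag{3}$$

Moreover,
$$\frac{tg'(t)}{g(t)}=1+\frac1{1+t^2}-\frac{(1-p)t^2}{\nu^2+t^2}$$
is decreasing and takes values in $(0,2]$. It follows that $g$ is increasing and $2$-Lipschitz, that $\psi$ is unimodal (increasing if $p=1$), and that $h(t)/g(t)=\int_0^1\frac{g(st)}{g(t)}\frac{ds}s$ is nondecreasing.

The following is the usual majorization property of IRLS.

**Lemma 2.1** *Let $Y=X^k/\epsilon_k$ and $Y^+=X^{k+1}/\epsilon_k$. Then $F\le F(Y)$ on the segment from $Y$ to $Y^+$. For every nonzero $V\in\mathcal N(\mathcal A)$,*
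$$F(Y^+)\le F(Y)-\frac{\langle\nabla F(Y),V\rangle^2}{2\|V\|_F^2}.$$

**Proof** The function $s\mapsto h(\sqrt s)$ is concave, with derivative $w(\sqrt s)/2$. Its trace function is therefore concave on positive semidefinite matrices, which gives
$$F(Y')\le Q(Y'):=F(Y)+\tfrac12\operatorname{Tr}W(Y)(Y'^TY'-Y^TY).$$
The function $Q$ is convex, equals $F$ at $Y$, and is minimized over $Y+\mathcal N(\mathcal A)$ by $Y^+$. This proves the first claim. Since $W(Y)\preceq I$, we have $Q(Y-sV)\le F(Y)-s\langle\nabla F(Y),V\rangle+\frac{s^2}2\|V\|_F^2$. Minimizing over $s$ proves the second. ■

## 3. IRLS-$p$: Theoretical results

### 3.1 Singular value inequalities

Throughout this subsection, $Y=L+Z$, where $\operatorname{rank}(L)\le r$, and $H=\|Z\|_{(r)}$. The first lemma is proved in Appendix A. Part (a) is the standard inequality behind the NSP (Oymak and Hassibi, 2010).

**Lemma 3.1** *The following inequalities hold.*

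(a) $\|Y\|_*-\|L\|_*\ge\|Z\|_*-2H$.

(b) $F(Z)-3H\le F(Y)-F(L)\le F(Z)+H$, *and* $G(Y)-G(L)\le G(Z)+2H$.

(c) $\langle\nabla F(Y),Z\rangle\ge G(Z)-5H$.

When $p<1$, the gradient of $F$ nearly ignores large singular values. The next lemma shows that the bound in (a) essentially survives their removal.

**Lemma 3.2** *Let $Y=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition, let $0\le t_1<t_2\le\infty$, and put $P=\sum_{t_1<\sigma_i<t_2}u_iv_i^T$. Then $\langle P,Z\rangle\ge-H$. If also $\sigma_{j+1}(Z)\le\theta t_2$ for some $j\ge0$ and $0<\theta<1$, then*

$$\langle P,Z\rangle\ge\|Z\|_*-\frac2{1-\theta}\|Z\|_{(r+2j)}-nt_1. \tag{4}$$

**Proof** Let $\tilde Y,\tilde L,\tilde Z$ be the compressions of $Y,L,Z$ to the singular vectors appearing in $P$. By Lemma 3.1(a),
$$\langle P,Z\rangle=\operatorname{Tr}\tilde Z\ge\|\tilde Y\|_*-\|\tilde L\|_*\ge-\|\tilde Z\|_{(r)}\ge-H .$$

We prove (4) first for $j=0$. Let $l$ be the number of $\sigma_i$ that are at least $t_2$. Since $\sigma_{r+1}\le\|Z\|<t_2$, we have $l\le r$. In the singular bases of $Y$, write $Y=\operatorname{diag}(\Sigma_1,\Sigma_2)$ with $\Sigma_1$ of size $l\times l$, and partition $Z$ accordingly. The block $\Sigma_1-Z_{11}$ of $L$ has smallest singular value at least $(1-\theta)t_2$. Its Schur complement
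$$L'=\Sigma_2-Z_{22}-E,\qquad E=Z_{21}(\Sigma_1-Z_{11})^{-1}Z_{12},$$
has rank at most $r-l$. Here $E=0$ if $l=0$. Since $\|Z_{21}\|\le\theta t_2$ and $\operatorname{rank}(Z_{12})\le r$, we have $\|E\|_*\le\frac\theta{1-\theta}H$.

The matrix $P$ is supported on the second diagonal block, and $\langle P,Y\rangle\ge\|\Sigma_2\|_*-nt_1$. Using Lemma 3.1(a) in the last step, we obtain

$$\begin{aligned}\langle P,Z\rangle&\ge\|\Sigma_2\|_*-nt_1-\|L'\|_*-\|E\|_*\\&\ge\|L'+Z_{22}\|_*-\|L'\|_*-2\|E\|_*-nt_1\\&\ge\sum_{i>r-l}\sigma_i(Z_{22})-\sum_{i\le r-l}\sigma_i(Z_{22})-\frac{2\theta}{1-\theta}H-nt_1 .\end{aligned}$$

By interlacing, $\sigma_{i+2l}(Z)\le\sigma_i(Z_{22})\le\sigma_i(Z)$. The difference of the two sums is thus at least
$$\|Z\|_*-\|Z\|_{(r+l)}-\|Z\|_{(r-l)}\ge\|Z\|_*-2H,$$
because $i\mapsto\|Z\|_{(i)}$ is concave. This proves (4) for $j=0$.

For general $j$, let $Z_j$ be a best rank-$j$ approximation of $Z$. Apply the case just proved to $Y=(L+Z_j)+(Z-Z_j)$, with $r+j$ in place of $r$. Since $\langle P,Z_j\rangle\ge-\|Z\|_{(j)}$, we get
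$$\langle P,Z\rangle\ge\|Z\|_*-2\|Z\|_{(j)}-\frac2{1-\theta}\big(\|Z\|_{(r+2j)}-\|Z\|_{(j)}\big)-nt_1,$$
which implies (4). ■

### 3.2 Performance guarantee for IRLS-$p$

The numerical constants below have not been optimized.

**Theorem 3.3** *Let $0\le p\le1$, $\nu\ge1$ and $0<\delta\le1$. Suppose that $\mathcal A$ has the $\tau$-NSP of order $r$, where*

$$(1+\delta)\,\tau\,\Big(1+\frac{K^2}{\nu^2}\Big)^{(1-p)/2}\le1,\qquad K=\max\Big\{\frac2\delta,\ \frac{10^{11}\tau^2n}{\delta^6r}\Big\}. \tag{5}$$

*Run IRLS-$(p,\nu)$ with a schedule satisfying*

$$\tau^2n\sqrt{\gamma^1}\ge\|X^1\|_*,\qquad\big(1-10^{-10}\delta^5/n\big)\gamma^k\le\gamma^{k+1}\le\gamma^k. \tag{6}$$

*Then, for every $X_0$ with $\mathcal A(X_0)=b$ and every $k$ with $\tau^2n\sqrt{\gamma^k}\ge\|X_0-X_{0,r}\|_*$,*

$$\|X^k-X_0\|_*\le10^6\,\delta^{-3}\,n\sqrt{\gamma^k}. \tag{7}$$

The proof identifies a region around $X_0$, shrinking with $\gamma$, which a descent step cannot leave. Inside this region, each step gains enough to pay for the next decrease of $\gamma$.

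**Proof** Put
$$\lambda=(1+\delta/2)\tau,\qquad\rho=\frac\tau{1+\tau},\qquad\theta=\frac\delta{36},\qquad N=\tau^2n .$$
Note that $\lambda<1$, and that $\|V\|_{(r)}\le\rho\|V\|_*$ for $V\in\mathcal N(\mathcal A)$.

*Step 1: Scalar estimates.* For $2/\delta\le t\le K$, condition (5) gives $\psi(t)\ge(1+\delta)\tau(1+\delta^2/4)^{-1/2}\ge\lambda$. If $\tau\le1/3$, then also $\psi(3\tau)\ge3\tau/2\ge\lambda$. By unimodality, there is in either case a $t_0\le\min\{6\tau/\delta,K\}$ such that $\psi\ge\lambda$ on $[t_0,K]$.

If $p<1$, let $K_*\ge K$ be the largest solution of $\psi(t)=\lambda$, and set
$$\ell=\frac{2h(K_*)}{g(K_*)},\qquad R=\frac{\theta r}\tau\,h(\theta K_*).$$
If $p=1$, set $K_*=R=\infty$ and $\ell=1$. In both cases,

$$1\le\ell\le2/\tau,\qquad h(t)\le\ell\,(g(t)+\lambda t),\qquad R\ge\theta^3\ell rK/2. \tag{8}$$

For $p=1$ this is immediate, since $h\le g$. For $p<1$, the first and third claims follow from (3) and $g(K_*)=\lambda K_*$. The second follows from the monotonicity of $h/g$ when $t\le K_*$, and from $h(t)\le h(K_*)+\lambda(t-K_*)\le\ell\lambda t$ when $t>K_*$.

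Define $\Delta=3000\,\ell N/\delta^2$. By (8) and the definition of $K$,

$$\Delta\le6000\,\tau n/\delta^2,\qquad R\ge112\,\Delta/\delta. \tag{9}$$

*Step 2: Two inequalities that replace convexity.* For a pair $(L,Z)$ with $\operatorname{rank}(L)\le r$, write
$$H=\|Z\|_{(r)},\quad S=\rho\|Z\|_*,\quad D=F(L+Z)-F(L),\quad\Gamma=\langle\nabla F(L+Z),Z\rangle .$$
Call the pair *admissible* if $H\le S+2N$ and $F(Z)\le R$. We claim that admissible pairs satisfy

$$\delta S\le4\Gamma+56N/\delta,\qquad\delta S\le8D+344N/\delta^2. \tag{10}$$

In a singular value decomposition of $L+Z$, put $P_s=\sum_{\psi(\sigma_i)>s}u_iv_i^T$. Then $\nabla F(L+Z)=\int_0^1P_s\,ds$. For $0<s<\lambda$, the set $\{\psi>s\}$ is an interval $(t_1,t_2)$ with $t_1\le t_0$ and $t_2\ge K_*$.

Let $j$ be the number of singular values of $Z$ exceeding $\theta K_*$. Since $F(Z)\le R$, we have $j\le\theta r/\tau$ (and $j=0$ if $p=1$). Thus $\|Z\|_{(r+2j)}\le(1+2\theta/\tau)H$. Apply (4) for $s<\lambda$, and the first bound of Lemma 3.2 for $s\ge\lambda$. This gives

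$$\begin{aligned}\Gamma&\ge\lambda\|Z\|_*-\Big(1-\lambda+\frac{2\lambda(1+2\theta/\tau)}{1-\theta}\Big)H-\lambda nt_0\\&\ge\lambda\|Z\|_*-(1+\lambda+\delta/4)(S+2N)-9N/\delta\\&\ge\delta S/4-14N/\delta .\end{aligned}$$

The last line uses $\lambda-\rho(1+\lambda)=\rho\delta/2$. This proves the first inequality in (10).

For $0<s\le1$, the pair $(L,sZ)$ is also admissible. Hence $\langle\nabla F(L+sZ),Z\rangle\ge\delta S/4-14N/(\delta s)$. By Lemma 3.2, the same quantity is at least $-H$. Integrate the latter bound over $[0,\delta/16]$ and the former over $[\delta/16,1]$. Since $\log(16/\delta)\le3/\delta$,
$$D\ge-\frac\delta{16}(S+2N)+\frac{15}{64}\delta S-\frac{42N}{\delta^2}\ge\frac{\delta S}8-\frac{43N}{\delta^2}.$$
This proves the second inequality.

*Step 3: Two consequences.* If $(L,Z)$ is admissible and $D\le2\Delta$, then (10), Lemma 3.1(b) and (9) give

$$S\le17\Delta/\delta,\qquad H\le18\Delta/\delta,\qquad F(Z)\le D+3H\le56\Delta/\delta\le R/2. \tag{11}$$

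If $(L,Z)$ is admissible and $D>\Delta$, then

$$\Gamma>56N/\delta\qquad\text{and}\qquad\delta S\le5\Gamma. \tag{12}$$

Indeed, suppose that $\Gamma\le56N/\delta$. Then $S\le280N/\delta^2$ by (10). Using Lemma 3.1(b,c), (8) and $\lambda\|Z\|_*\le3S$, we find
$$D\le F(Z)+H\le\ell\,(G(Z)+3S)+H\le\ell\,(\Gamma+9S+12N)\le\Delta,$$
a contradiction. The second part of (12) now follows from (10).

*Step 4: Induction.* Suppose that $\mathcal A(X)=b$ and $N\epsilon\ge\|X_0-X_{0,r}\|_*$. Put
$$L=X_{0,r}/\epsilon,\qquad Z=(X-X_{0,r})/\epsilon,\qquad V=(X-X_0)/\epsilon ,$$
and call $(L,Z)$ the pair of $(X,\epsilon)$. Since $V\in\mathcal N(\mathcal A)$ and $\|Z-V\|_*\le N$, we have $H\le\rho\|V\|_*+N\le S+2N$. Such a pair is therefore admissible exactly when $F(Z)\le R$.

We show that, for all $k$ allowed in the theorem, the pair of $(X^k,\epsilon_k)$ is admissible and has $D\le2\Delta$.

For $k=1$, (6) gives $D\le\|L+Z\|_*\le N$. Lemma 3.1(a) gives $(1-2\rho)\|Z\|_*\le5N$. Since $1-2\rho\ge\delta/3$, we get $F(Z)\le15N/\delta\le R$.

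Assume the claim for $k$, and suppose $k+1$ is allowed. First move $X$ along the segment from $X^k$ to $X^{k+1}$, keeping $\epsilon=\epsilon_k$. By Lemma 2.1, $D\le2\Delta$ throughout. When $R$ is finite, (11) shows that the continuous function $F(Z)$ never takes a value in $(R/2,R]$. Hence the pair of $(X^{k+1},\epsilon_k)$ is admissible and satisfies (11).

If $D>\Delta$ at the start of the segment, then (12) holds there. At that point,
$$\langle\nabla F(L+Z),V\rangle\ge\Gamma-N\ge\frac\Gamma2,\qquad\|V\|_F^2\le\rho\|V\|_*^2\le\frac{(S+N)^2}\rho\le\frac{36\,\Gamma^2}{\rho\delta^2}.$$
By Lemma 2.1, the step then lowers $D$ by at least $\rho\delta^2/288\ge\tau\delta^2/576$. Whether or not $D>\Delta$ initially, the pair of $(X^{k+1},\epsilon_k)$ therefore has

$$D\le2\Delta-\min\{\Delta,\ \tau\delta^2/576\}. \tag{13}$$

Now replace $\epsilon_k$ by $\epsilon_{k+1}$. This multiplies the pair $(L,Z)$ by $e^{s_k}$, where $0\le s_k\le10^{-10}\delta^5/n$. For $0\le s\le s_k$, (3) and (11) give $F(e^sZ)\le2F(Z)\le R$, so the new pair is admissible. By Lemma 3.1(b), (3) and (11),
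$$\frac d{ds}\big[F(e^s(L+Z))-F(e^sL)\big]=G(e^s(L+Z))-G(e^sL)\le4F(Z)+4H\le\frac{296\Delta}\delta .$$
Thus $D$ increases by at most $296s_k\Delta/\delta$. By (9), this is less than $\min\{\Delta,\tau\delta^2/576\}$. Together with (13), this completes the induction.

Finally, (11) and (9) give $\|X^k-X_0\|_*\le\epsilon_k(S/\rho+N)\le10^6\delta^{-3}n\epsilon_k$. ■

**Corollary 3.4** *Let $\mathcal A$ have the $\tau$-NSP of order $r$. Condition (5) holds in each of the following cases.*

(a) *$0\le p<1$, $\nu=1$, $\delta=1-p$, and $\tau\le\big(10^{-12}(1-p)^6\,r/n\big)^{\alpha}$.*

(b) *$0\le p\le1$, $\tau<1$, $\delta=(1-\tau)/2$, and $\nu\ge K/\delta$.*

*In either case, take $\gamma^1$ as in (6) and $\gamma^{k+1}=(1-10^{-10}\delta^5/n)\gamma^k$. If $\operatorname{rank}(X_0)\le r$, then (7) holds for all $k$, so $X^k\to X_0$ at a linear rate.*

**Proof** In (a), it suffices to show $\tau(2eK)^\delta\le1$, because $1+\delta\le e^\delta$ and $1+K^2\le4K^2$. As $\alpha=\delta/(1+2\delta)$, the hypothesis reads $\tau(10^{12}\delta^{-6}\tau^2n/r)^\delta\le1$. This covers the second term in $K$. As $\alpha\ge\delta/3$, the hypothesis also gives $\tau\le(10^{-4}\delta^2)^\delta$, which covers the first.

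In (b), the left side of (5) is at most $(1+\delta)^2(1-2\delta)\le1$. ■

The factor $(10^{-12}(1-p)^6)^\alpha$ is bounded below by an absolute constant, and it tends to $1$ as $p\to1$. At $p=1$, condition (5) allows every $\tau<1$. Since $n\sqrt\gamma\le2\sum_{i=r+1}^n(\sigma_i^2(X_0)+\gamma)^{1/2}$, the bound (7) extends (2) to the nonconvex algorithms, with a larger constant. Unlike (2), it requires $\sqrt\gamma$ to stay above the level of the rank-$r$ approximation error.

The schedule in case (a) needs no knowledge of $r$ or $\tau$. A nontrivial null space forces $\tau>1/n$, so $\sqrt{\gamma^1}\ge n\|X^1\|_*$ is always enough.

## 4. Sharpness of the null space condition

We now show that the dependence on $r/n$ in Corollary 3.4(a) cannot be avoided by a better schedule. For $r\ge2$, let
$$\Lambda=\min\{1/p,\ \log_2(n/r)\},\qquad B=\max\{2,\ (n/r)^{1/(r-1)}\},$$
where $1/0=\infty$.

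**Theorem 4.1** *Let $0\le p<1$ and $2\le r\le n/2$, and suppose that*

$$\Big(\frac{10^8B^2\Lambda}{(1-p)^3}\cdot\frac rn\Big)^{\alpha}\le\tau\le1. \tag{14}$$

*Then there are a map $\mathcal A$ on $\mathbb R^{n\times n}$ with the $\tau$-NSP of order $r$ and a nonzero $X_0$ of rank at most $r$ such that, for every schedule and every $k\ge1$, the iterates of IRLS-$p$ satisfy*
$$\|X^k-X_0\|_*\ge10^{-4}(1-p)^2B^{-2}\,\|X_0\|_* .$$

In the construction, $X_0$ has singular values $a_0,\dots,a_J$, and the iterates contain a spurious block. As $\gamma$ decreases, the unresolved components $a_J,\dots,a_1$ take turns keeping this block large. Its weight then becomes so small that it stands in for $a_0$ permanently.

**Proof** *Step 1: The instance.* Put
$$\delta=1-p,\quad\xi=\delta/8,\quad\bar\tau=(1-3\xi)\tau,\quad\zeta=((1-\xi)\bar\tau)^{1/\delta},\quad d=\lceil r/(\xi\tau)\rceil .$$
Define the levels $\omega_0=\xi\zeta/2$ and $\omega_j=B^{j-1}\xi^2\zeta/6$ for $j\ge1$. Note that $\omega_1<\omega_0$. Let $J$ be the least positive integer with $B\omega_J\ge1$, so that $\omega_j<1$ for $j\le J$. For $1\le j\le J$, set
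$$n_0=\Big\lceil\frac{4d}{\xi\bar\tau\zeta}\Big\rceil,\quad a_0=\bar\tau d,\qquad n_j=\Big\lceil\frac{256B^2d}{\bar\tau^2\omega_j^p}\Big\rceil,\quad a_j=\frac{\bar\tau^2n_j\omega_j}4 .$$
Every $n_j$ is at least $d$.

For column vectors $z,t\in\mathbb R^{J+1}$, indexed from $0$, let $Z(z,t)$ be the block diagonal matrix with blocks
$$-\operatorname{diag}(z),\qquad I_d\otimes t,\qquad y_jI_{n_j}\ \ (0\le j\le J),\qquad y_j'I_{n_j}\ \ (1\le j\le J),$$
where
$$y_j=\frac{z_j-a_jt_j}{\bar\tau n_j},\qquad y'_j=\frac{z_j}{\bar\tau n_j}.$$
The second block has $d$ orthogonal columns, each of norm $\mu=\|t\|_2$. Appendix B shows that $J+1\le r$ and that $Z(z,t)$ has at most $n$ rows and $n$ columns. Pad it with zeros to size $n\times n$. Let $\mathcal A$ be any linear map whose null space consists of these matrices, and let $X_0=\operatorname{diag}(a_0,\dots,a_J,0,\dots,0)$.

*Step 2: The null space property.* Let $Z(z,t)\ne0$, and let $T$ be the total nuclear norm of all blocks except the first. We have $|z_j|=\bar\tau n_j|y'_j|$ for $j\ge1$, and $|z_0|\le\bar\tau(n_0|y_0|+d\mu)$. Hence $\|z\|_1\le\bar\tau T$, and in particular $T>0$.

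Each singular value in those blocks is repeated at least $d$ times, so it is at most $T/d\le\xi\tau T/r$. The $r$ largest singular values of $Z(z,t)$ therefore sum to at most $(\bar\tau+\xi\tau)T=(1-2\xi)\tau T$. The others sum to at least $(1-\xi)T$. Thus the $\tau$-NSP holds.

*Step 3: The iteration.* Fix any schedule. Write $x_j=a_j-z_j$, and mark the coordinates of $X^k$ with a superscript $k$. Every feasible matrix has orthogonal columns, so every $W^k$ is diagonal. Let
$$w_k(s)=(1+s^2/\epsilon_k^2)^{-(1+\delta)/2},$$
and set $\epsilon_0=\infty$ and $w_0\equiv1$. With the convention $y_0'=0$, the iterate $X^{k+1}$ minimizes

$$\sum_{j=0}^J\Big[w_k(x_j^k)\,x_j^2+n_jw_k(y_j^k)\,y_j^2+n_jw_k(y_j'^{\,k})\,y_j'^{\,2}+d\,w_k(\mu^k)\,t_j^2\Big]. \tag{15}$$

This problem separates over $j$. Put $\kappa_j=1/(\bar\tau^2n_j)$. Minimizing over $t_j$ gives

$$t_j^{k+1}=\frac{z_j^{k+1}}{a_j}\cdot\frac{\kappa_ja_j^2\,w_k(y_j^k)}{\kappa_ja_j^2\,w_k(y_j^k)+d\,w_k(\mu^k)}. \tag{16}$$

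After this minimization, the last three terms in the $j$th bracket sum to $\chi_jz_j^2$ for some $\chi_j>0$. Comparison with $t_j=0$ shows that $\chi_0\le\kappa_0$ and $\chi_j\le2\kappa_j$. Since $\kappa_0a_0\le\omega_0/2$ and $\kappa_ja_j=\omega_j/4$ for $j\ge1$, we obtain, for all $j$,

$$x_j^{k+1}=\frac{a_j\chi_j}{w_k(x_j^k)+\chi_j}\le\frac{\omega_j}{2w_k(x_j^k)},\qquad0<a_jt_j^{k+1}<z_j^{k+1}<a_j,\qquad0<y_j^{k+1}\le\omega_j. \tag{17}$$

We have $w_k(s)\ge1/2$ for $|s|\le\epsilon_k$, and the sequence $\epsilon_k$ is nonincreasing. Induction on $k$ in (17) therefore gives

$$\epsilon_k\ge\omega_j\ \Longrightarrow\ x_j^{k+1}\le\omega_j. \tag{18}$$

*Step 4: The spurious block is held in place.* We show by induction that

$$\epsilon_k\ge\omega_1\ \Longrightarrow\ \mu^{k+1}\ge1/2. \tag{19}$$

Let $j\in\{1,\dots,J\}$ be the largest index with $\omega_j\le\epsilon_k$. Then $\min\{1,\epsilon_k\}\le B\omega_j$. Either $k=0$ or $\mu^k\ge1/2$, so
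$$w_k(\mu^k)\le\min\{1,(2\epsilon_k)^{2-p}\}\le4B^2\omega_j^{2-p}.$$
On the other hand, $w_k(y_j^k)\ge1/2$ by (17), and $\kappa_ja_j^2\ge16B^2d\,\omega_j^{2-p}$. The second factor in (16) is thus at least $2/3$. By (18), the first factor is at least $1-4\kappa_j\ge3/4$. Hence $\mu^{k+1}\ge t_j^{k+1}\ge1/2$.

*Step 5: The spurious block persists.* We claim that, for every $k\ge1$,

$$\max\{x_0^k,y_0^k\}\le\zeta\mu^k,\qquad\mu^k\ge\xi/6. \tag{20}$$

If $\epsilon_k\ge\omega_0$, then (17)–(19) give (20) for $k+1$. This includes the case $k=0$.

Now suppose that $\epsilon_k<\omega_0$ and that (20) holds for $k$. Then $\epsilon_k\le\xi\zeta\mu^k$. When $\epsilon_k\ge\omega_1$, this follows from (19) applied to $k-1$. Otherwise it follows from $\mu^k\ge\xi/6$. For $0\le s\le\zeta\mu^k$, subadditivity of the power $(1+\delta)/2$ gives
$$\frac{w_k(\mu^k)}{w_k(s)}\le\Big(\frac s{\mu^k}\Big)^{1+\delta}+\Big(\frac{\epsilon_k}{\mu^k}\Big)^{1+\delta}\le(1+\xi)\,\zeta^{1+\delta}\le\bar\tau\zeta .$$
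The optimality conditions of (15) in $z_0$ and $t_0$ are
$$\bar\tau\,w_k(x_0^k)\,x_0^{k+1}=w_k(y_0^k)\,y_0^{k+1}=w_k(\mu^k)\,t_0^{k+1}.$$
Consequently, $x_0^{k+1}\le\zeta t_0^{k+1}$ and $y_0^{k+1}\le\bar\tau\zeta t_0^{k+1}$. By the definition of $y_0$, together with $a_0\ge1$ and $n_0\le5d/(\xi\bar\tau\zeta)$,
$$1=\frac{x_0^{k+1}}{a_0}+\frac{n_0}d\,y_0^{k+1}+t_0^{k+1}\le\Big(2+\frac5\xi\Big)t_0^{k+1}\le\frac6\xi\,t_0^{k+1}.$$
Since $\mu^{k+1}\ge t_0^{k+1}$, this proves (20) for $k+1$.

It follows that $\|X^k-X_0\|_*\ge d\mu^k\ge d\delta/48$ for all $k$. Finally, $a_j\le65B^2d\,\omega_j^\delta$ for $j\ge1$, and $\sum_{j=1}^J\omega_j^\delta\le(1-2^{-\delta})^{-1}\le2/\delta$. Thus $\|X_0\|_*\le131B^2d/\delta$, and the theorem follows. ■

Let $\tau_p^*(n,r)$ be the supremum of all $\tau\in(0,1]$ with the following property: for every map on $\mathbb R^{n\times n}$ with the $\tau$-NSP of order $r$, and every $X_0$ of rank at most $r$, some schedule makes IRLS-$p$ converge to $X_0$. When $r\ge1+\log_2(n/r)$, we have $B=2$. Corollary 3.4(a) and Theorem 4.1 then combine as follows.

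**Corollary 4.2** *If $0\le p<1$ and $1+\log_2(n/r)\le r\le n/2$, then*
$$\Big(10^{-12}(1-p)^6\,\frac rn\Big)^\alpha\le\tau_p^*(n,r)\le\Big(\frac{4\cdot10^8\,\Lambda}{(1-p)^3}\cdot\frac rn\Big)^\alpha .$$

For fixed $0<p<1$, the threshold therefore has order $(r/n)^\alpha$. For $p=0$, the two bounds differ by a factor $O(\log^{1/3}(n/r))$. As $p\to1$, their ratio tends to $1$ uniformly in $n$ and $r$. In particular, if $n/r\to\infty$ and $(1-p)\log(n/r)\to\beta<\infty$, then $\tau_p^*(n,r)\to e^{-\beta}$.

## 5. Conclusions and future directions

We extended the null space guarantee for IRLS-1 to all $0\le p\le1$, with a global linear rate. Nonconvexity lowers the admissible null space constant from $1$ to order $(r/n)^{(1-p)/(3-2p)}$. Apart from a possible logarithmic factor at $p=0$, no schedule avoids this loss once the rank is at least logarithmic. A second smoothing scale removes the loss entirely.

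### 5.1 Future directions

**Remaining gaps.** We have not determined the logarithmic factor at $p=0$. For bounded $r$, the factor $B^2$ in Theorem 4.1 leaves a gap in the exponent. The constants in Theorem 3.3 are also far too conservative to prescribe a practical schedule.

**Random measurements.** Gaussian maps have the $\tau$-NSP with high probability once $q\ge C\tau^{-2}r(m+n)$ (Kabanava et al., 2016). Corollary 3.4(b) thus applies to them at the optimal order of measurements. Theorem 4.1 is a worst-case statement, and it does not limit what IRLS-$p$ can achieve for random maps.

## Appendix A. Proof of Lemma 3.1

We use two classical facts (Horn and Johnson, 1991, Chapter 3). Mirsky's inequality says that the sum of any $j$ of the numbers $|\sigma_i(M)-\sigma_i(M')|$ is at most $\|M-M'\|_{(j)}$. Weyl's inequality, with $\operatorname{rank}(L)\le r$, gives

$$\sigma_{i+2r}(Z)\le\sigma_{i+r}(Y)\le\sigma_i(Z). \tag{21}$$

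(a) By Mirsky's inequality,
$$\|Y\|_*\ge\sum_i|\sigma_i(L)-\sigma_i(Z)|\ge\|L\|_*-H+\sum_{i>r}\sigma_i(Z).$$

(b) Let $Y'=\sum_{i>r}\sigma_i(Y)u_iv_i^T$. By (21), (3) and $\|Z\|_{(2r)}\le2H$,

$$F(Z)-2H\le F(Y')\le F(Z),\qquad G(Z)-2H\le G(Y')\le G(Z). \tag{22}$$

Also, $\sum_{i\le r}|\sigma_i(Y)-\sigma_i(L)|\le H$. The claims follow because $h$ is $1$-Lipschitz and $g$ is $2$-Lipschitz.

(c) The matrix $\nabla F(Y)-\nabla F(Y')$ has rank at most $r$ and spectral norm at most $1$. Its inner product with $Z$ is therefore at least $-H$. Obtain $L'$ and $Z'$ from $L$ and $Z$ by projecting out $u_1,\dots,u_r$ on the left and $v_1,\dots,v_r$ on the right. Then $L'=Y'-Z'$ has rank at most $r$, so (21) gives $\|L'\|_*\le\|Y'\|_{(r)}+\|Z'\|_{(r)}\le2H$. Hence
$$\langle\nabla F(Y'),Z\rangle=G(Y')-\langle\nabla F(Y'),L'\rangle\ge G(Y')-2H .$$
Combining these two bounds with (22) proves (c). ■

## Appendix B. Size of the instance in Theorem 4.1

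By Bernoulli's inequality, $\zeta\ge(1-\delta/2)^{1/\delta}\tau^{1/\delta}\ge\tau^{1/\delta}/2$. Since $1/\alpha=2+1/\delta$, condition (14) implies
$$n\ge5\cdot10^7M,\qquad M:=\frac{B^2\Lambda r}{\delta^3\tau^2\zeta}.$$
In particular, $1/\omega_1=384/(\delta^2\zeta)\le n/r\le B^{r-1}$. Therefore $J\le r-1$, and also $J\le1+\log_2(n/r)\le2\log_2(n/r)$.

Using $1-2^{-p}\ge p/2$ and $\zeta^{-p}=\zeta^\delta/\zeta\le\tau/\zeta$, we get
$$\sum_{j=1}^J\omega_j^{-p}\le\omega_1^{-p}\min\{J,\,2/p\}\le\frac{12\Lambda\tau}{\xi^2\zeta}.$$
We have $d\le2r/(\xi\tau)$, $\bar\tau\ge5\tau/8$, and $n_j\le257B^2d/(\bar\tau^2\omega_j^p)$ for $j\ge1$. These bounds give $\sum_{j=1}^Jn_j\le9\cdot10^6M$ and $n_0\le1024M$.

The matrix $Z(z,t)$ has no more columns than rows, and its number of rows is at most
$$(J+1)(d+1)+2\sum_{j=0}^Jn_j\le4\sum_{j=0}^Jn_j\le4\cdot10^7M\le n .$$
■

## References

A. Y. Aravkin, J. V. Burke, and D. He. IRLS for sparse recovery revisited: Examples of failure and a remedy. arXiv:1910.07095, 2019.

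A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

R. Chartrand and W. Yin. Iteratively reweighted algorithms for compressive sensing. In *Proc. ICASSP*, 2008.

I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Commun. Pure Appl. Math.*, 63(1):1–38, 2010.

M. Fornasier, H. Rauhut, and R. Ward. Low-rank matrix recovery via iteratively reweighted least squares minimization. *SIAM Journal on Optimization*, 21(4), 2011.

R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege. Stable low-rank matrix recovery via null space properties. *Information and Inference*, 5(4), 2016.

S. Krämer. Asymptotic log-det rank minimization via (alternating) iteratively reweighted least squares. arXiv:2106.14644, 2021.

C. Kümmerle, T. Masak, and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

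C. Kümmerle and C. Mayrink Verdun. A scalable second order method for ill-conditioned matrix completion from few samples. In *Proc. ICML*, 2021.

C. Kümmerle, C. Mayrink Verdun, and D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. In *Proc. NeurIPS*, 2021.

C. Kümmerle and J. Sigl. Harmonic mean iteratively reweighted least squares for low-rank matrix recovery. *Journal of Machine Learning Research*, 19:1–49, 2018.

G. Lerman, K. Li, T. Maunu, and T. Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533, 2025.

K. Mohan and M. Fazel. Iterative reweighted algorithms for matrix rank minimization. *Journal of Machine Learning Research*, 13:3441–3473, 2012.

S. Oymak and B. Hassibi. New null space results and recovery thresholds for matrix rank minimization. arXiv:1011.6326, 2010.

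L. Peng, C. Kümmerle, and R. Vidal. Global linear and local superlinear convergence of IRLS for non-smooth robust regression. In *Proc. NeurIPS*, 2022.

L. Peng, C. Kümmerle, and R. Vidal. On the convergence of IRLS and its variants in outlier-robust estimation. In *Proc. CVPR*, 2023.
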